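# SHARP THRESHOLDS FOR SIMULTANEOUSLY PERTURBED VECTOR VARIATIONAL INEQUALITIES WITH UNIFORMLY CONTINUOUS MAPPINGS ON ASYMPTOTICALLY CONIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Fang and Hu proved that a generalized vector variational inequality in a reflexive Banach space has a nonempty bounded solution set when its mapping $F$ is replaced by $F-\varepsilon p$, for a suitable direction $p$, and its constraint set $K$ is enlarged by a ball of radius $\delta$. They assume coercivity on a whole enlargement of $K$. We keep their other hypotheses, assume coercivity on $K$ alone, and let $F$ have a concave modulus of continuity $\omega$. Suppose that the space has dimension at least two and that $K$ is unbounded and asymptotically conic, as all convex cones and all finite dimensional convex sets are. We find explicit constants $0<\beta\le\sigma$ such that the solution set is nonempty if $\omega(\delta)<\sigma\varepsilon$ and bounded if $\omega(\delta)<\beta\varepsilon$. Counterexamples show that both constants are optimal for every such $K$, $p$ and $\omega$. Without asymptotic conicity, the order $\omega(\delta)\asymp\varepsilon$ is still critical. Finally, for the orthant of $\mathbb R^n$, $m$ criteria in the Pareto order and $\ell_s$ norms, the supremum of $\sigma/\|p\|$ is exactly $\lceil n/m\rceil^{1/s-1}$, whereas a fixed scalarization gives at most $n^{1/s-1}$.

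**Key words:** *generalized vector variational inequalities, simultaneous perturbation, coercivity conditions, sharp constants, Tverberg's theorem*

**Mathematics Subject Classification:** *49J40; 47H10; 90C31; 52A35*

---

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space with $\dim X\ge2$, and $Y\ne\{0\}$ is a real Banach space ordered by a pointed closed convex cone $C$ with nonempty interior. We write $L_c(X,Y)$ for the space of completely continuous linear operators. For a closed convex set $K\subset X$ and a mapping $F:K\to2^{L_c(X,Y)}$, the set-valued form of Giannessi's vector variational inequality [3] is

$$GVVI(F,K):\quad\text{find }x\in K\text{ and }\xi\in F(x)\text{ with }\ \xi(y-x)\notin-\operatorname{int}C,\quad\forall y\in K.$$

Its solution set is $SOL(F,K)$. Let $\bar{\mathbf B}_r$ be the closed ball of radius $r$ about zero, and put $K_r=K\cap\bar{\mathbf B}_r$ and $K^\delta=K+\bar{\mathbf B}_\delta$. We study $GVVI(F-\varepsilon p,K^\delta)$, where $F$ is defined on $K^{\bar\delta}$ for a fixed $\bar\delta>0$, under the following standing assumptions:

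- $K$ is unbounded and its barrier cone has nonempty interior;
- $p\in L_c(X,Y)$ is *admissible*, that is, $pd\in-\operatorname{int}C$ for every nonzero $d$ in the recession cone $K_\infty$.

By [8, Lemmas 3.7 and 3.9], the admissible operators form the interior of the strong dual cone of $K_\infty$.

Coercivity conditions are the usual substitute for boundedness of $K$; see Daniilidis and Hadjisavvas [1]. Li and He [7] showed that, for scalar problems in finite dimensions, they preserve solvability under perturbations of the mapping without any monotonicity. Wang [13] obtained boundedness in reflexive spaces, Tang and Li [11] treated mixed problems, and Luo [9] also perturbed the constraint set. Zhong, Huang and Cho [14] studied simultaneous perturbations of vector equilibrium problems by means of recession cones.

The closest work is that of Liu, Fang and Hu [8]. When only $F$ is perturbed, their Theorem 3.10 uses the condition

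> $(C_2)$ there is $r>0$ such that each $x\in K\setminus K_r$ admits $y\in K_r$ with $\xi(y-x)\in-C$ for all $\xi\in F(x)$.

When $K$ is perturbed too, their Theorem 4.3 uses the stronger condition $(C_3)$, which demands the same for every $x\in K^{\delta_0}\setminus K_r$, for some $\delta_0>0$. It gives a nonempty bounded solution set for all small $\varepsilon,\delta>0$. Their finite dimensional Theorem 4.1, on the other hand, needs a strict coercivity condition on $K$ only. This raises the question of how much of Theorem 4.3 survives under $(C_2)$.

We show that $\delta$ must then be small in terms of $\varepsilon$, and that no relation between the two works for all mappings. For completely upper semi-continuous mappings with compact convex values and a concave modulus of continuity $\omega$, we find the relation. With $d$ ranging over the unit vectors in the *boundary* of $K_\infty$, put

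$$\sigma=\inf_d\operatorname{dist}(pd,C),\qquad\beta=\inf_d\operatorname{dist}\big(pd,Y\setminus(-C)\big).\tag{1.1}$$

If $K$ is asymptotically conic (Definition 2.2), the outcome is as follows.

| Size of the perturbations | $SOL(F-\varepsilon p,K^\delta)$ |
|---|---|
| $\omega(\delta)<\beta\varepsilon$ | always nonempty and bounded |
| $\beta\varepsilon<\omega(\delta)<\sigma\varepsilon$ | always nonempty, and unbounded for some $F$ |
| $\omega(\delta)>\sigma\varepsilon$ | empty for some $F$ |

We know of no earlier result of this kind, even for scalar problems, where $\beta=\sigma$. The middle row occurs only for vector problems. In general the constant $\sigma$ cannot be reached by fixing a weight and applying the scalar result, so our existence proof finds the weight together with the solution. On the orthant we compute exactly how much $m$ criteria can gain in this way.

Section 2 contains the preliminaries. Section 3 proves nonemptiness and boundedness below the thresholds, and Section 4 constructs the counterexamples above them. Section 5 optimizes the direction $p$.

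## 2 Preliminaries

Put $q=-p$ and fix $e\in\operatorname{int}C$. Let $C^+$ be the cone of functionals in $Y^*$ that are nonnegative on $C$. Its base $\Lambda=\{\lambda\in C^+\mid\lambda(e)=1\}$ is weak\* compact. We abbreviate $\lambda\circ\xi$ to $\lambda\xi$. For $z\in Y$ and $\ell\in X^*$, the operator $z\otimes\ell$ sends $x$ to $\ell(x)z$.

Since $X$ is reflexive, each $K^\delta$ is closed and each $\xi\in L_c(X,Y)$ is compact. In particular, $\xi$ is weak-to-norm continuous on bounded sets, and $\{\lambda q\mid\lambda\in\Lambda\}$ is norm compact.

For $z\in Y$ define

$$a(z)=\max\{\lambda(z)\mid\lambda\in C^+,\ \|\lambda\|\le1\},\qquad b(z)=\inf\{\lambda(z)\mid\lambda\in C^+,\ \|\lambda\|=1\}.$$

These are standard variants of the oriented distance of Hiriart-Urruty [6]. Both are positively homogeneous and 1-Lipschitz, $a$ is convex, $b$ is concave, and $b\le a$. By separation, $a(z)=\operatorname{dist}(z,-C)$ for all $z$, and $b(z)=\operatorname{dist}(z,Y\setminus C)$ for $z\in C$. Moreover, $b(z)>0$ if and only if $z\in\operatorname{int}C$.

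Let $\Sigma=\{d\in\operatorname{bd}K_\infty\mid\|d\|=1\}$, where bd denotes the boundary in $X$. Then (1.1) reads

$$\sigma=\inf_{d\in\Sigma}a(qd),\qquad\beta=\inf_{d\in\Sigma}b(qd).$$

We also use

$$\sigma_*=\liminf_{x\in\operatorname{bd}K,\ \|x\|\to\infty}\frac{a(qx)}{\|x\|},\qquad\beta_*=\liminf_{x\in\operatorname{bd}K,\ \|x\|\to\infty}\frac{b(qx)}{\|x\|}.$$

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $\mathcal F_\omega$ consists of the mappings $F:K^{\bar\delta}\to2^{L_c(X,Y)}$ with nonempty compact convex values such that:

(i) $F$ is completely upper semi-continuous, that is, upper semi-continuous from the weak topology to the norm topology;

(ii) $F$ satisfies $(C_2)$ on $K$;

(iii) $\operatorname{dist}(\xi,F(x'))\le\omega(\|x-x'\|)$ for all $x,x'\in K^{\bar\delta}$ and $\xi\in F(x)$.

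Every modulus is subadditive, so $|\omega(s)-\omega(t)|\le\omega(|s-t|)$.

**Definition 2.2.** The set $K$ is *asymptotically conic* if $\operatorname{dist}(x,K_\infty)/\|x\|\to0$ as $\|x\|\to\infty$ in $K$.

This holds if $K$ is a closed convex cone, or the sum of such a cone and a bounded set. It holds for every $K$ when $\dim X<\infty$, by compactness of the unit sphere.

**Lemma 2.3** (See [5] and [8, Lemma 2.10])**.** *If $x_k\in K$ and $\|x_k\|\to\infty$, then a subsequence of $x_k/\|x_k\|$ converges weakly to a nonzero element of $K_\infty$.*

**Lemma 2.4** (See [2, 4])**.** *Let $S$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every upper semi-continuous mapping $S\to2^S$ with nonempty closed convex values has a fixed point.*

**Lemma 2.5** (See [12])**.** *A family of at least $(k-1)m+1$ points in a real affine space of dimension at most $m-1$ can be partitioned into $k$ subfamilies whose convex hulls have a common point.*

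We use the following standard scalarization. Let $x\in K^\delta$ and $\xi\in L_c(X,Y)$. Separating the convex set $\xi(K^\delta-x)$ from $-\operatorname{int}C$ gives

$$\xi(K^\delta-x)\cap(-\operatorname{int}C)=\emptyset\iff x\text{ maximizes }-\lambda\xi\text{ on }K^\delta\text{ for some }\lambda\in\Lambda.\tag{2.1}$$

Here $\Lambda$ may be replaced by $C^+\setminus\{0\}$.

**Lemma 2.6.** (i) *There are $\alpha,\gamma>0$ such that*

$$b(qx)\ge\alpha\|x\|-\gamma,\quad\forall x\in K^{\bar\delta}.\tag{2.2}$$

*Moreover, $\Sigma\neq\emptyset$, $\alpha\le\beta_*\le\sigma_*$ and $\alpha\le\beta\le\sigma\le\|p\|$.*

(ii) *If $K$ is asymptotically conic, then $\sigma_*\ge\sigma$ and $\beta_*\ge\beta$.*

*Proof.* (i) Let $x_k\in K$ and $\|x_k\|\to\infty$. By Lemma 2.3, a subsequence of $b(qx_k)/\|x_k\|$ tends to $b(qd)$ for some $d\in K_\infty\setminus\{0\}$, and $b(qd)>0$. Thus $b(qx)/\|x\|$ has a positive lower limit at infinity in $K$. Since $b\circ q$ is Lipschitz, (2.2) follows.

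Applying (2.2) along rays gives $b(qd)\ge\alpha\|d\|$ on $K_\infty$. The cone $K_\infty$ contains a unit vector $d$ and, by admissibility, does not contain $-d$. The unit sphere is connected, so $\Sigma\ne\emptyset$. The stated inequalities follow.

(ii) Fix $x_0\in K$, and let $x_k\in\operatorname{bd}K$ with $\|x_k\|\to\infty$. Choose $d_k\in K_\infty$ with $\|x_k-d_k\|=o(\|x_k\|)$. Since $x_0+\operatorname{int}K_\infty\subset\operatorname{int}K$, we have $x_k-x_0\notin\operatorname{int}K_\infty$. Hence the segment from $d_k$ to $x_k-x_0$ contains a point $d_k'\in\operatorname{bd}K_\infty$, and $\|x_k-d_k'\|=o(\|x_k\|)$. Now use $a(qd_k')\ge\sigma\|d_k'\|$ and $b(qd_k')\ge\beta\|d'_k\|$. □

## 3 Results for GVVI(F − εp, K^δ) below the Thresholds

In this section we prove nonemptiness and boundedness under $(C_2)$. Let $r$ be the radius in that condition and put $\bar r=r+\bar\delta$. For $\tau\ge0$ define

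$$E_\tau(x)=\begin{cases}\|q\|\bar r,&x\in K,\\ \|q\|\bar r+\tau(\|x\|+\bar r),&x\in K^{\bar\delta}\setminus K.\end{cases}$$

**Lemma 3.1.** *Let $F\in\mathcal F_\omega$, $\varepsilon>0$, $\delta\in[0,\bar\delta]$ and $\omega(\delta)\le\tau\varepsilon$. For each $x\in K^\delta$ with $\|x\|>\bar r$ there is $y\in K^\delta\cap\bar{\mathbf B}_{\bar r}$ such that*

$$\lambda(\xi+\varepsilon q)(y-x)\le\varepsilon\,[E_\tau(x)-\lambda qx]\tag{3.1}$$

*for all $\xi\in F(x)$ and all $\lambda\in C^+$ with $\|\lambda\|\le1$. Moreover, as $\|x\|\to\infty$ in $K^{\bar\delta}$,*

$$a(qx)-E_\tau(x)\to\infty\ \text{ if }\tau<\sigma_*,\qquad b(qx)-E_\tau(x)\to\infty\ \text{ if }\tau<\beta_*.\tag{3.2}$$

*Proof.* Let $\hat x$ be a nearest point to $x$ in $K$. Then $\|\hat x\|>r$, so $(C_2)$ provides a point $\hat y\in K_r$ for $\hat x$. Put $y=\hat y+(x-\hat x)$. This point belongs to $K^\delta\cap\bar{\mathbf B}_{\bar r}$, and $y-x=\hat y-\hat x$.

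Given $\xi\in F(x)$, choose $\hat\xi\in F(\hat x)$ with $\|\xi-\hat\xi\|\le\omega(\|x-\hat x\|)$. Since $\lambda\hat\xi(\hat y-\hat x)\le0$,

$$\lambda\xi(y-x)\le\omega(\|x-\hat x\|)(\|x\|+\bar r).$$

The right side is zero if $x\in K$, and is at most $\varepsilon\tau(\|x\|+\bar r)$ otherwise. Adding $\varepsilon\lambda q(y-x)\le\varepsilon(\|q\|\bar r-\lambda qx)$ gives (3.1).

For $x\in K$, the limits (3.2) follow from (2.2). Every $x\in K^{\bar\delta}\setminus K$ lies within $\bar\delta$ of $\operatorname{bd}K$, so for these points they follow from the definitions of $\sigma_*$ and $\beta_*$. □

**Theorem 3.2.** *Let $F\in\mathcal F_\omega$ and $0\le\tau<\sigma_*$. There is $R>0$, depending on $F$ only through $r$, such that*

$$SOL(F-\varepsilon p,K^\delta)\cap\bar{\mathbf B}_R\ne\emptyset$$

*for all $\varepsilon>0$ and $\delta\in[0,\bar\delta]$ with $\omega(\delta)\le\tau\varepsilon$. If $K$ is asymptotically conic, this applies to every $\tau\in[0,\sigma)$.*

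*Proof.* Choose a positive multiple $v$ of $e$ with $b(v)\ge\gamma+1$, and put $\psi(x)=a(qx+v)$. This function is convex and continuous. By (2.2) and superadditivity of $b$,

$$\psi(x)\ge b(qx)+b(v)\ge\alpha\|x\|+1,\quad\forall x\in K^{\bar\delta}.\tag{3.3}$$

By (3.2), there is $R_0>\bar r$ such that

$$a(qx)>E_\tau(x)+2\|v\|\quad\text{for }x\in K^{\bar\delta},\ \|x\|\ge R_0.\tag{3.4}$$

Fix $T>\|q\|R_0+\|v\|$, so that $\psi<T$ on $\bar{\mathbf B}_{R_0}$, and put $R=T/\alpha$.

Let $\varepsilon$ and $\delta$ be as in the statement. The set $S=\{x\in K^\delta\mid\psi(x)\le T\}$ is closed and convex, contains $K_r\neq\emptyset$, and lies in $\bar{\mathbf B}_R$. Thus it is weakly compact. The set $\Lambda_1=\{\lambda\in C^+\mid\|\lambda\|\le1\}$ is weak\* compact. By complete upper semi-continuity, $F(S)$ is norm compact, and so is its closed convex hull $\Xi\subset L_c(X,Y)$.

On $S\times\Lambda_1\times\Xi$, with these topologies, consider the mapping

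$$(x,\lambda,\xi)\mapsto\Big(\operatorname*{argmin}_{y\in S}\lambda(\xi+\varepsilon q)y\Big)\times\Big(\operatorname*{argmax}_{\lambda'\in\Lambda_1}\lambda'(qx+v)\Big)\times F(x).$$

The evaluation $(y,\xi)\mapsto\xi y$ is continuous from $S\times\Xi$ to $Y$ with its norm, because $S$ is bounded and each $\xi$ is compact. Since $\Lambda_1$ is bounded, both objective functions are jointly continuous. The mapping is therefore upper semi-continuous with nonempty compact convex values. By Lemma 2.4 it has a fixed point $(x,\lambda,\xi)$. Thus $\xi\in F(x)$, $\lambda(qx+v)=\psi(x)$, and

$$\lambda(\xi+\varepsilon q)(y-x)\ge0,\quad\forall y\in S.\tag{3.5}$$

By (3.3), $\lambda\ne0$.

Suppose that $\psi(x)=T$. Then $\|x\|>R_0$, and (3.4) gives

$$\lambda qx\ge\psi(x)-\|v\|\ge a(qx)-2\|v\|>E_\tau(x).$$

The point $y$ of Lemma 3.1 lies in $S$, because $\|y\|\le\bar r<R_0$. Hence (3.1) contradicts (3.5).

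Therefore $\psi(x)<T$. For any $y\in K^\delta$, we then have $x+t(y-x)\in S$ for small $t>0$. So (3.5) holds for all $y\in K^\delta$, and $x$ is a solution by (2.1). □

**Theorem 3.3.** *Let $F\in\mathcal F_\omega$ and $0\le\tau<\beta_*$. There is $R>0$, depending on $F$ only through $r$, such that*

$$\emptyset\ne SOL(F-\varepsilon p,K^\delta)\subset\bar{\mathbf B}_R$$

*for all $\varepsilon>0$ and $\delta\in[0,\bar\delta]$ with $\omega(\delta)\le\tau\varepsilon$. If $K$ is asymptotically conic, this applies to every $\tau\in[0,\beta)$.*

*Proof.* Nonemptiness follows from Theorem 3.2. By (3.2), choose $R>\bar r$ such that $b(qx)>E_\tau(x)$ whenever $x\in K^{\bar\delta}$ and $\|x\|>R$. Let $x\in K^\delta$ with $\|x\|>R$, and take $y$ from Lemma 3.1. For every $\xi\in F(x)$, (3.1) yields

$$b\big(-(\xi+\varepsilon q)(y-x)\big)\ge\varepsilon[b(qx)-E_\tau(x)]>0.$$

Hence $(\xi+\varepsilon q)(y-x)\in-\operatorname{int}C$, and $x$ is not a solution. □

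**Remark 3.4.** The modulus is used only to obtain (3.1). That inequality holds with $\tau=0$ and without a modulus if $\delta=0$, or if $(C_3)$ holds and $\delta\le\delta_0$. So in our setting the proofs also recover Theorems 3.10 and 4.3 of [8], for all $\varepsilon>0$ and with a fixed radius in place of $1/\varepsilon$.

The thresholds can be read as distances to ill-posedness, in the spirit of Renegar [10]. The strong and weak dual cones of $K_\infty$ in [8, Definition 3.6] are

$$\mathcal S=\{\xi\in L_c(X,Y)\mid\xi(K_\infty)\subset-C\},\qquad\mathcal W=\{\xi\in L_c(X,Y)\mid\xi(K_\infty)\cap\operatorname{int}C=\emptyset\}.$$

**Proposition 3.5.** *The number $\beta$ is the distance from $p$ to the complement of $\mathcal S$. If $p$ is not injective, then $\sigma$ is the distance from $p$ to the complement of $\mathcal W$.*

*Proof.* For a unit vector $d$ and $z\in Y$, the least norm of an operator sending $d$ to $z$ is $\|z\|$, and a rank one operator attains it. The two distances are therefore the infima of $b(qd)$ and $a(qd)$ over *all* unit vectors $d\in K_\infty$. It remains to compare interior and boundary directions.

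Let $d\in\operatorname{int}K_\infty$. Fix $\lambda\in\Lambda$ and $u\ne0$ with $\lambda qu=0$. Since $b(q\,\cdot)\ge\alpha\|\cdot\|$ on $K_\infty$, the line $d+\mathbb Ru$ meets $K_\infty$ in a bounded segment with endpoints $d_1,d_2\in\operatorname{bd}K_\infty$. Concavity of $b$ and convexity of the norm give $b(qd)\ge\beta\|d\|$. If $p$ is not injective, choose $u$ with $qu=0$. Then $qd=qd_1=qd_2$, so $a(qd)\ge\sigma\max_i\|d_i\|\ge\sigma\|d\|$. □

**Remark 3.6.** For injective $p$, the constant $\sigma$ can be larger than this distance. In the Euclidean plane take $K=\{|x_2|\le x_1\}$, $C=\{|z_2|\le3z_1\}$ and $q=\operatorname{diag}(1,2)$. Then $\sigma=\sqrt5/2$, while $a(qd)=1$ for $d=(1,0)$.

## 4 Counterexamples for GVVI(F − εp, K^δ) above the Thresholds

In this section we show that neither constant can be increased. Asymptotic conicity is not needed for the constructions. They use mappings that are constant on $K$ and change as one moves away from it. Since $\operatorname{dist}(\cdot,K)$ need not be weakly continuous, we first give a substitute for it.

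**Lemma 4.1.** *Let $N$ be a nonempty norm compact subset of the unit sphere of $X^*$, and put*

$$h_N(x)=\max\Big\{0,\ \sup_{\nu\in N}\big(\nu(x)-\sup\nolimits_K\nu\big)\Big\}.$$

*Then $h_N$ is 1-Lipschitz, vanishes on $K$, and is weakly continuous on $K^{\bar\delta}$. If $x$ maximizes some $\nu\in N$ on $K^\delta$, then $h_N(x)=\delta$.*

*Proof.* Clearly $0\le h_N\le\operatorname{dist}(\cdot,K)$ and

$$|h_N(x)-h_N(x')|\le\max_{\nu\in N}|\nu(x-x')|.$$

This gives the Lipschitz bound. Approximating $N$ by finite sets, it also gives weak continuity on bounded sets. By (2.2), the sets $\{x\in K^{\bar\delta}\mid\lambda qx<t\}$, with $\lambda\in\Lambda$ fixed and $t\in\mathbb R$, are bounded. They are relatively weakly open and cover $K^{\bar\delta}$, so $h_N$ is weakly continuous there. The last assertion follows from $\sup_{K^\delta}\nu=\sup_K\nu+\delta$. □

**Theorem 4.2.** *Let $\omega$ be a modulus and let $\tau>\sigma$. In each statement below, $F\in\mathcal F_\omega$ is single-valued and constant on $K$.*

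(i) *For every $\delta\in(0,\bar\delta]$ there is $F$ such that $SOL(F-\varepsilon p,K^\delta)=\emptyset$ for all $\varepsilon>0$ with $\omega(\delta)\ge\tau\varepsilon$.*

(ii) *If $\dim X=\infty$, or $p$ is not injective, or $K$ is a cone, then the mapping in* (i) *can be chosen independently of $\delta$.*

(iii) *In all cases there are a constant $\kappa>0$, independent of $\omega$, and a mapping $F$ such that $SOL(F-\varepsilon p,K^\delta)=\emptyset$ for all $\varepsilon>0$ and $\delta\in(0,\bar\delta]$ with $\omega(\delta)\ge\kappa\varepsilon$.*

*Proof.* Choose $d\in\Sigma$ with $\operatorname{dist}(qd,-C)<\tau$, and then $z_0\in qd+C$ with $\|z_0\|<\tau$. Put $z=z_0/\tau+ce$, where $c>0$ is so small that $\|z\|<1$. Then $z\in\operatorname{int}C$. Since $qd\in C$,

$$\lambda\big(\omega(\delta)z-\varepsilon qd\big)\ge c\,\omega(\delta)\quad\text{for }\lambda\in\Lambda,\ \ \omega(\delta)\ge\tau\varepsilon.\tag{4.1}$$

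We distinguish two cases.

(a) *The adjoint $q^*:Y^*\to X^*$ is not onto.* This is so if $p$ is not injective. It is also so if $\dim X=\infty$, because $q^*$ is compact.

The nonempty open set $\{\ell\in X^*\mid\ell(d)>1,\ \|z\|\|\ell\|<1\}$ is not contained in the proper subspace $q^*(Y^*)$. After rescaling, we obtain $\ell\notin q^*(Y^*)$ with $\ell(d)=1$ and $\|z\|\|\ell\|<1$. The set

$$W=\{s\ell-(1-s)\lambda q\mid s\in[0,1],\ \lambda\in\Lambda\}$$

is norm compact. It does not contain $0$, since $\ell\notin q^*(Y^*)$ and $\lambda qd>0$. Let $N=\{\nu/\|\nu\|\mid\nu\in W\}$ and define

$$F(x)=-\omega(h_N(x))\,z\otimes\ell.\tag{4.2}$$

This mapping vanishes on $K$, and it belongs to $\mathcal F_\omega$ by Lemma 4.1.

Suppose that $\omega(\delta)\ge\tau\varepsilon$ and $x\in SOL(F-\varepsilon p,K^\delta)$. By (2.1), for some $\lambda\in\Lambda$ the point $x$ maximizes

$$\nu=\omega(h_N(x))\lambda(z)\ell-\varepsilon\lambda q$$

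on $K^\delta$. This functional is a positive multiple of an element of $W$, so $h_N(x)=\delta$. Then (4.1) gives $\nu(d)>0$. This contradicts maximality, because $x+d\in K^\delta$. All three statements follow in this case, with $\kappa=\tau$.

(b) *The adjoint $q^*$ is onto.* Then $\dim X<\infty$. Let $h=h_N$, where $N$ is the whole unit sphere of $X^*$, and choose $\ell$ with $\|\ell\|=\ell(d)=1$. The functional $\nu$ of case (a) might now vanish, and we add a term to prevent this. Put

$$\alpha_0=\min_{\lambda\in\Lambda}\lambda qd>0,\quad Q=\max_{\lambda\in\Lambda}\|\lambda q\|,\quad t_0=\frac{\alpha_0}{2(\alpha_0+Q)},\quad A=\frac1{t_0}\max_{\lambda\in\Lambda}\lambda(z).$$

We need a unit functional $g$ that attains its maximum on $K$, say at $x_0$, and satisfies

$$-c/A<g(d)\le0.\tag{4.3}$$

Since $d\in\operatorname{bd}K_\infty$, there is a unit functional $g_0$ with $g_0\le0$ on $K_\infty$ and $g_0(d)=0$. If $K$ is a cone, take $g=g_0$ and $x_0=0$. Otherwise fix $\lambda_0\in\Lambda$. For $\eta>0$, the functional $g_0-\eta\lambda_0q$ is negative on $K_\infty\setminus\{0\}$, so it attains its maximum on $K$. Its normalization satisfies (4.3) when $\eta$ is small.

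For a continuous function $M:[0,\bar\delta]\to[0,\infty)$, define

$$F(x)=-M(h(x))\,e\otimes g-\omega(h(x))\,z\otimes\ell.$$

This mapping is constant on $K$. It satisfies $(C_2)$, because $F(x)(x_0-x)=-M(0)g(x_0-x)e\in-C$ for $x\in K$. We claim that $SOL(F-\varepsilon p,K^\delta)=\emptyset$ whenever

$$\omega(\delta)\ge\tau\varepsilon,\qquad M\ge A\omega\ \text{ on }[0,\delta],\qquad M(\delta)|g(d)|<c\,\omega(\delta).\tag{4.4}$$

Indeed, by (2.1) a solution $x$ would maximize on $K^\delta$ a functional

$$\nu=M_xg+t\ell-\varepsilon\lambda q,$$

where $\lambda\in\Lambda$, $M_x=M(h(x))$ and $t=\omega(h(x))\lambda(z)\in[0,t_0M_x]$. If $\nu=0$, evaluation at $d$ gives $0<\varepsilon\alpha_0\le t\le t_0M_x$. Taking norms then gives

$$0<M_x\le t+\varepsilon Q\le t_0(1+Q/\alpha_0)M_x=M_x/2,$$

which is impossible. So $\nu\ne0$, and $h(x)=\delta$ by Lemma 4.1. Now (4.1) and (4.4) give $\nu(d)\ge c\,\omega(\delta)-M(\delta)|g(d)|>0$, which contradicts maximality. The claim is proved.

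If $M$ is constant, then $F\in\mathcal F_\omega$. For (i), take $M\equiv A\omega(\delta)$ and use (4.3). For (ii), only cones remain to be treated. For these $g(d)=0$, and we take $M\equiv A\omega(\bar\delta)$. For (iii), take $M=A\omega$ and put $L=1+A\|e\|$. Then $F/L\in\mathcal F_\omega$, and

$$SOL(F/L-\varepsilon p,K^\delta)=SOL(F-L\varepsilon p,K^\delta).$$

So $F/L$ has the required property with $\kappa=L\tau$. □

**Theorem 4.3.** *Let $\omega$ be a modulus and let $\tau>\beta$. There is a single-valued $F\in\mathcal F_\omega$, vanishing on $K$, such that $SOL(F-\varepsilon p,K^\delta)$ is unbounded for all $\varepsilon>0$ and $\delta\in(0,\bar\delta]$ with $\omega(\delta)\ge\tau\varepsilon$.*

*Proof.* Choose $d\in\Sigma$ and a unit $\lambda\in C^+$ such that $\mu=\lambda q$ satisfies $0<\mu(d)<\tau$. Since $\dim X\ge2$, there is $\ell\in X^*$, not a multiple of $\mu$, with $\|\ell\|<1$ and $\ell(d)>\mu(d)/\tau$. Choose $z\in Y$ with $\lambda(z)=1$ and $\|z\|\|\ell\|<1$. Then choose $\eta>0$ such that

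$$\|z\|\|\ell\|(1+\eta\|\mu\|\bar\delta)\le1.$$

Let $N$ be the unit sphere of $\operatorname{span}\{\ell,\mu\}$, put $\theta(s)=|\sin\eta s|$, and define

$$F(x)=-\omega(h_N(x))\,\theta(\mu(x))\,z\otimes\ell.$$

This mapping is weak-to-norm continuous on $K^{\bar\delta}$ and vanishes on $K$. Let $x,x'\in K^{\bar\delta}$ and $t=\|x-x'\|$. If $t\le\bar\delta$, concavity gives $t\omega(\bar\delta)\le\bar\delta\omega(t)$, so

$$\|F(x)-F(x')\|\le\|z\|\|\ell\|\big(\omega(t)+\omega(\bar\delta)\eta\|\mu\|t\big)\le\omega(t).$$

If $t>\bar\delta$, then $\|F(x)-F(x')\|\le\omega(\bar\delta)\le\omega(t)$. Hence $F\in\mathcal F_\omega$.

Fix $\varepsilon$ and $\delta$ as in the statement. The interval $I=\mu(K^\delta)$ is unbounded above. By (2.2), the level sets of $\mu$ in $K^\delta$ are weakly compact. Thus

$$f(s)=\max\{\ell(x)\mid x\in K^\delta,\ \mu(x)=s\}$$

is a finite concave function on $I$. On $\operatorname{int}I$, its superdifferential $\partial f$ is upper semi-continuous, and its values are nonempty compact intervals. Since $f(s+\mu(d))\ge f(s)+\ell(d)$, every $\rho\in\partial f(s)$ satisfies $\rho\ge\ell(d)/\mu(d)>1/\tau$.

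Let $s_0\in\operatorname{int}I$. The mapping $s\mapsto\omega(\delta)\theta(s)\partial f(s)$ is upper semi-continuous with nonempty connected values, so it maps $[s_0,\infty)$ onto an interval. This interval contains $0$, from the points where $\theta=0$. It also contains a number greater than $\omega(\delta)/\tau\ge\varepsilon$, from the points where $\theta=1$. Hence there are $s\ge s_0$ and $\rho\in\partial f(s)$ with

$$\varepsilon=\omega(\delta)\theta(s)\rho.$$

Take $x\in K^\delta$ with $\mu(x)=s$ and $\ell(x)=f(s)$. Then $x$ maximizes the nonzero functional $\ell-\rho\mu$ on $K^\delta$, so $h_N(x)=\delta$. Consequently,

$$-\lambda(F(x)+\varepsilon q)=\omega(\delta)\theta(s)(\ell-\rho\mu).$$

By (2.1), $x$ is a solution. Since $\mu(x)\ge s_0$ and $s_0$ is arbitrarily large, the solution set is unbounded. □

Theorems 3.2, 3.3, 4.2(i) and 4.3 together give the table in Section 1. We next show that, without control of the modulus, no prescribed decay of $\delta$ is fast enough.

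**Corollary 4.4.** *For every sequence $\delta_k\in(0,\bar\delta]$, $k\ge1$, there is a weak-to-norm continuous mapping $F:K^{\bar\delta}\to L_c(X,Y)$ satisfying $(C_2)$ such that $SOL(F-2^{-k}p,K^{\delta_k})=\emptyset$ for all $k$.*

*Proof.* Take $\kappa$ from Theorem 4.2(iii), and apply that statement to the modulus $\omega(t)=\kappa\sum_{k\ge1}2^{-k}\min\{1,t/\delta_k\}$. □

**Remark 4.5.** Thus Theorem 4.3 of [8] becomes false if $(C_3)$ is replaced by $(C_2)$, for *every* pair $(K,p)$ satisfying our standing assumptions. In the scalar case $p$ is never injective, and the mapping (4.2) is a nonnegative function times a fixed functional. Such a mapping is quasimonotone, so quasimonotonicity does not raise the scalar threshold. This may be compared with [9, Theorem 9], which uses stable quasimonotonicity and a different perturbation of $K$.

The threshold already appears for a linear mapping.

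**Example 4.6.** In the Euclidean plane let $K=\mathbb R^2_+$, with $Y=\mathbb R$, $C=\mathbb R_+$, $p=(-1,-1)$ and $F(x)=(x_2,0)$. Condition $(C_2)$ holds with $y=0$, we may take $\omega(t)=t$, and $\sigma=\beta=1$. For $\varepsilon,\delta>0$, the perturbed problem is solvable if and only if $\delta\le\varepsilon$.

To see this, put $u=x_2+\varepsilon$. A solution $x$ minimizes the functional $(u,\varepsilon)$ on $K^\delta$, so $u\ge0$. If $u=0$, then $x_2=-\delta$, and so $\delta=\varepsilon$. If $u>0$, then $x=-\delta(u,\varepsilon)/\sqrt{u^2+\varepsilon^2}$. Hence $u<\varepsilon$ and

$$\delta=\frac{(\varepsilon-u)\sqrt{u^2+\varepsilon^2}}{\varepsilon}\le\frac{\varepsilon^2-u^2}{\varepsilon}<\varepsilon.$$

Conversely, as $u$ runs through $[0,\varepsilon)$, these formulas produce a solution for every $\delta\in(0,\varepsilon]$.

## 5 Results for the Best Direction with m Criteria

In this section we ask how large $\sigma$ can be for a direction of given norm when the recession cone is an orthant. This includes the constraint set of vector complementarity problems on $\mathbb R^n_+$.

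**Theorem 5.1.** *Let $n\ge2$, $m\ge1$, $1\le s\le\infty$, $X=(\mathbb R^n,\|\cdot\|_s)$ and $K_\infty=\mathbb R^n_+$.*

(i) *For every $(Y,C)$ and every admissible $p$ of rank at most $m$,*

$$\sigma\le\lceil n/m\rceil^{1/s-1}\|p\|.$$

(ii) *If $Y=(\mathbb R^m,\|\cdot\|_s)$ and $C=\mathbb R^m_+$, then*

$$\sup_{p\text{ admissible}}\frac{\sigma}{\|p\|}=\lceil n/m\rceil^{1/s-1}.$$

*Proof.* Put $k=\lceil n/m\rceil$, so that $n\ge(k-1)m+1$.

(i) For $k=1$ this is contained in Lemma 2.6. Let $k\ge2$, fix $\lambda\in\Lambda$, and let $e_1,\dots,e_n$ be the standard basis. The points $qe_j/\lambda(qe_j)$ lie in $q(X)\cap\{\lambda=1\}$, an affine space of dimension at most $m-1$. By Lemma 2.5, there are nonzero vectors $d_1,\dots,d_k\in\mathbb R^n_+$ with disjoint supports and a common image $z=qd_1=\dots=qd_k$. Since $k\ge2$, each $d_i$ lies in the boundary of the orthant. With $D=\max_i\|d_i\|_s$, we obtain

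$$\sigma D\le a(z)\le\|z\|=\Big\|q\Big(\frac1k\sum_{i=1}^kd_i\Big)\Big\|\le\|p\|\,k^{1/s-1}D.$$

(ii) Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$ of size at most $k$, allowing empty sets, and put $(q_0x)_i=\sum_{j\in I_i}x_j$. Hölder's inequality gives $\|q_0\|\le k^{1-1/s}$. For $d\in\mathbb R^n_+$ we have $\|q_0d\|_s\ge\|d\|_s$.

Let $q_\eta$ be obtained by adding $\eta>0$ to every entry of the matrix $q_0$. Then $p_\eta=-q_\eta$ is admissible. Since $a(z)=\|z\|_s$ for $z\in\mathbb R^m_+$, its constant $\sigma$ is at least $1$. Letting $\eta\to0$ shows that the supremum is at least $k^{1/s-1}$. Part (i) gives the reverse inequality. □

**Remark 5.2.** Fix a unit weight $\lambda\in C^+$ and apply the scalar case of Theorem 3.2 to $\lambda F$ and $\lambda p$, with the same modulus. By Theorem 5.1(i) with $m=1$, the resulting threshold is at most $n^{1/s-1}\|p\|$, whatever the number of criteria. For Euclidean norms and $m$ dividing $n$, the supremum in Theorem 5.1(ii) is larger by the factor $\sqrt m$.

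The same directions show that the two thresholds can be arbitrarily far apart. If $m\ge2$, some coordinate of $q_\eta e_1$ equals $\eta$, so $\beta\le\eta$, while $\sigma\ge1$.

## 6 Conclusion

The coercivity assumption on an enlarged set in [8, Theorem 4.3] cannot simply be restricted to $K$. For mappings with a concave modulus $\omega$, it can be exchanged for a bound on $\omega(\delta)/\varepsilon$. On asymptotically conic sets satisfying our standing assumptions, the optimal bounds are $\sigma$ for nonemptiness and $\beta$ for boundedness. On other sets, our results place the two thresholds in $[\sigma_*,\sigma]$ and $[\beta_*,\beta]$, so they remain positive and finite. We have not determined their exact values for those sets, nor the general behavior when $\omega(\delta)/\varepsilon$ equals a threshold.
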